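# A Conditionally Tight Fourth-Root Threshold for Node-Weighted Buy-at-Bulk with $k$ of $h$ Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chekuri, Hajiaghayi, Kortsarz and Salavatipour gave poly-logarithmic approximations for node-weighted buy-at-bulk network design when all $h$ demand pairs must be routed, and when any $k$ pairs with a common sink must be routed. They also defined $k$-NMC, in which any $k$ out of $h$ arbitrary pairs must be routed, but gave no ratio for it.

We determine the approximability of $k$-NMC, assuming that for no $\xi>0$ does 3SAT on $N$ clauses have a randomized $2^{O(N^{1-\xi})}$-time algorithm. Under this assumption no polynomial time algorithm achieves ratio $h^{1/4-\epsilon}$, even for the node-weighted $k$-forest problem. We match the exponent with an unconditional $O(h^{1/4}\log^4h)$-approximation. More generally, the threshold is $\min\{k^{1/2},(h-k+1)^{1/4}\}$, up to poly-logarithmic factors and an arbitrarily small loss in the exponent. The lower bound combines random hashing with an agreement theorem for sparse graphs, which we prove using the entropy of a random walk.

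## 1 Introduction

A network designer is often free to choose which customers to serve, provided that enough of them are served. Under economies of scale this choice matters, because the cost of serving one pair of sites depends on which other pairs share its equipment. We ask how much this freedom costs in approximability.

We use the two-cost formulation of Chekuri, Hajiaghayi, Kortsarz and Salavatipour [5], to which monotone sub-additive costs reduce with a constant factor loss. The input is an undirected graph $G=(V,E)$ on $n$ nodes and $h$ pairs $s_it_i$ with demands $\delta(i)\ge0$. Each node $v$ has a cost $c(v)\ge 0$ and a length $\ell(v)\ge0$. A node set $V'$ *routes* a set $A$ of pairs if $G[V']$ connects each of them. The *value* of this solution is

$$c(V')+\sum_{i\in A}\delta(i)\,\ell_{G[V']}(s_i,t_i),$$

where $\ell_{G[V']}$ is the shortest path distance under the node lengths. The problem NMC asks to route all pairs at minimum value. The problem $k$-NMC asks to route any $k$ of them. With zero lengths, $k$-NMC is the node-weighted $k$-forest problem.

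Poly-logarithmic ratios are proved in [5] for NMC, for its single-sink case, and for the single-sink case of $k$-NMC. For $k$ arbitrary pairs, that paper notes that such a ratio would carry over to densest $k$-subgraph. This connection does not tell us which ratio is achievable. In particular, no polynomial lower bound in the size of the graph is known for densest $k$-subgraph under standard worst-case assumptions.

We show that with node costs the exponent can be determined exactly. Our lower bounds use the following worst-case assumption.

**Hypothesis H.** *There is no $\xi>0$ for which a bounded-error randomized algorithm decides 3SAT on $N$ clauses in time $2^{O(N^{1-\xi})}$.*

This is weaker than the randomized Exponential Time Hypothesis (ETH), which we do not assume. For example, an algorithm with running time $2^{N/\mathrm{polylog}\,N}$ would not contradict it. See [16] on the status of ETH and on weaker replacements for it.

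**Theorem 1.1** *Assume Hypothesis H. For every $\epsilon>0$, no randomized polynomial time algorithm approximates $k$-NMC within $h^{1/4-\epsilon}$. This holds even if all lengths are $0$, all demands are $1$, all costs are $0$ or $1$, and $n\le h^{\log h}$.*

The exponent $1/4$ is best possible, and the junction trees of [5] can be used to attain it. Define

$$\rho(h,k)=\min\{k^{1/2},\,(h-k+1)^{1/4}\}\le h^{1/4}.$$

**Theorem 1.2** *With arbitrary costs, lengths and demands, $k$-NMC has a deterministic polynomial time $O(\rho(h,k)\log^4h)$-approximation.*

For $k=h$ this is the ratio of [5]. The next theorem shows that $\rho$ describes the problem over the whole range of $k$. A *quota function* is an integer function $1\le k(h)\le h$ that is computable in time polynomial in $h$.

**Theorem 1.3** *Assume Hypothesis H. Let $0<\epsilon<1$, and let $k(h)$ be a quota function with $\rho(h,k(h))\ge(\log h)^{5/\epsilon}$ for all large $h$. Then no randomized polynomial time algorithm achieves ratio $\rho(h,k)^{1-\epsilon}$ on instances with $k=k(h)$, even under the restrictions in Theorem 1.1.*

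Thus the poly-logarithmic guarantee of [5] survives if $k$, or the number $h-k$ of omitted pairs, is poly-logarithmic. Under Hypothesis H it is lost once both grow faster than every power of $\log h$.

Relaxing the quota changes the threshold, though not its worst case. Let $\rho'(h,k)=\min\{k^{1/2},(h/k)^{1/2}\}$, and let OPT still denote the optimum value for $k$ pairs.

**Theorem 1.4** *In polynomial time one can route at least $k/2$ pairs at value $O(\rho'(h,k)\log^3h)\cdot\mathrm{OPT}$.*

*Conversely, assume Hypothesis H, let $0<\epsilon<1$, and let $k(h)$ be a quota function with $\rho'(h,k(h))\ge(\log h)^{5/\epsilon}$ for all large $h$. Then no randomized polynomial time algorithm routes at least $k/2$ pairs at value at most $\rho'(h,k)^{1-\epsilon}\cdot\mathrm{OPT}$ on all instances with $k=k(h)$.*

### 1.1 Related Work

For $k=h$, Gholami and Hajiaghayi [11] recently improved the ratio of [5] to $O(\log h)$. With node costs this is optimal unless P = NP.

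The $k$-forest problem has mostly been studied with edge costs and zero lengths. Hajiaghayi and Jain [13] related it to densest $k$-subgraph. Segev and Segev [17] obtained the ratio $O(\min\{n^{2/3},\sqrt h\}\log h)$, Gupta et al. [12] obtained $O(\min\{\sqrt n,\sqrt k\})$, and Chlamtáč [6] obtained $n^{0.3+\epsilon}$. The $O(k^{1/2+\epsilon})$-approximation of Feldman, Kortsarz and Nutov [10] for directed graphs also covers node costs with zero lengths. The $\sqrt k$ part of Theorem 1.2 adapts their junction star-trees. Our hard instances are essentially instances of the two-layer intersection set cover problem of Cygan et al. [7].

To our knowledge, all earlier worst-case lower bounds for $k$-NMC are of order $h^{o(1)}$. The strongest come from Manurangsi's hardness results for densest $k$-subgraph. These give a factor $n^{1/(\log\log n)^{O(1)}}$ under ETH [14], and $2^{\log^{1-\epsilon}n}$ under a weaker hypothesis (see [16, Section 5]). Polynomial lower bounds, including $k^{1/2-\epsilon}$, were known under average-case conjectures about planted subgraphs [15, 6].

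Our reduction starts from the construction of Dinur and Manurangsi [9], a form of birthday repetition [1] in which labels are assignments to random sets of clauses. The idea of comparing two labels along many walks is also theirs. Their agreement theorem has one label for each set. We need to allow polynomially many labels for each set without losing in the exponent, and this calls for a different proof. Ours uses entropy increments of a random walk, a tool familiar from the study of harmonic functions (see [3]). Compressing consistency tests into a small universe is in the spirit of distributed PCPs [2].

| Requirement | Upper bound | Lower bound |
|---|---|---|
| all $h$ pairs | $O(\log h)$ [11] | $\Omega(\log h)$ unless P = NP |
| $k$ pairs, worst $k$ | $O(h^{1/4}\log^4h)$ * | $h^{1/4-\epsilon}$ * |
| $k$ pairs | $O(\rho\log^4h)$ * | $\rho^{1-\epsilon}$ * |
| $k/2$ pairs, compared with OPT for $k$ | $O(\rho'\log^3h)$ * | $(\rho')^{1-\epsilon}$ * |

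Table 1: Bounds with node costs. Entries marked * are proved here. The new lower bounds assume Hypothesis H, and the last two require $\rho$, respectively $\rho'$, to be at least $(\log h)^{5/\epsilon}$.

**Organization:** Section 2 states the known results that we use and outlines the proofs. Section 3 proves the lower bounds, with one routine calculation deferred to Appendix A. Section 4 gives the algorithm, and Section 5 lists open questions.

## 2 Preliminaries

Logarithms and entropies are to base 2, and $h\ge 2$. For a 3CNF formula $\Phi$, let $\mathrm{val}(\Phi)$ be the largest fraction of its clauses satisfied by one assignment. The lower bounds use the quasi-linear PCP theorem.

**Theorem 2.1** [4, 8] *There are a constant $\gamma\in(0,1)$ and a polynomial time algorithm that maps a 3CNF formula $\Phi_0$ with $N_0$ clauses to a 3CNF formula $\Phi$ with at most $N_0(\log N_0)^{O(1)}$ clauses, such that $\Phi$ is satisfiable if $\Phi_0$ is, and $\mathrm{val}(\Phi)<1-\gamma$ otherwise.*

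The *density* of a solution is its value divided by the number of pairs that it routes. The *delay* of a pair or a terminal is its demand times the length of its route. The value of a union of solutions is at most the sum of their values.

A *junction tree* $(T,r,A)$ consists of a tree $T$, a root $r\in T$, and a nonempty set $A$ of pairs whose ends lie in $T$. Each pair is routed along the walk through $r$, so the value is

$$c(T)+\sum_{i\in A}\delta(i)\bigl(\ell_T(s_i,r)+\ell_T(t_i,r)\bigr).$$

The algorithm uses three results of [5]. They are Lemma 4.1, Corollary 4.7 and Theorem 4.6 of its full version.

**Theorem 2.2** [5] *There is $\lambda=O(\log h)$, with $\lambda\ge1$, such that the following hold for node-weighted instances with at most $h$ pairs or terminals.*

1. *If $p$ pairs can be routed at value $Y$, then some junction tree on a subset of them has density at most $\lambda Y/p$.*
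2. *A minimum density junction tree with a given root can be approximated within $\lambda^2$ in deterministic polynomial time.*
3. *Given a root $r$ and terminals with demands, consider trees $T$ containing $r$ and a nonempty set $X$ of terminals. The problem of minimizing $\bigl(c(T)+\sum_{x\in X}\delta(x)\ell_T(x,r)\bigr)/|X|$ can be approximated within $\lambda^2$ in deterministic polynomial time.*

### 2.1 Overview of the Ideas

Picture a $K\times K$ matrix whose cells are to be filled with symbols from an alphabet of size $K^2$. There is one demand pair for each cell and symbol, so $h=K^4$. A node of cost 1 offers a way to fill one row or one column. A pair is connected when a purchased row and a purchased column both write its symbol in its cell.

The rows and columns on offer encode partial assignments of a formula. A satisfying assignment fills the matrix consistently, and so connects $K^2$ pairs at cost $2K$.

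If the formula is far from satisfiable, we show that $m\le K^2$ nodes connect only $O(K^\epsilon m)$ pairs. Connecting $K^2$ pairs then costs almost $K^2$, and the gap is almost $K=h^{1/4}$. A symbol is a hash of the values of the variables shared by a row and a column. A pair can therefore be connected either by true agreement or by a hash collision. The alphabet size $K^2$ is just large enough to control collisions. The main work is to bound the true agreements.

The algorithm repeatedly finds a tree of low density. Such a tree may route far more pairs than are needed, so we cut it into pieces and keep only some of them. A fraction $x$ of the pieces can retain a fraction $x^2$ of the pairs, which leads to a loss of $\sqrt{h/k}$. A second procedure loses $\sqrt k$. The two losses are equal at $k=\sqrt h$, which is the quota in the hard instances.

## 3 The Lower Bound

All our lower bounds follow from one reduction. Here $\gamma$ is the constant of Theorem 2.1.

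**Lemma 3.1** *For every $0<\epsilon<1$ there are $\xi\in(0,1/2]$ and a randomized algorithm with the following behavior. Its input is a 3CNF formula $\Phi$ with a sufficiently large number $N$ of clauses, and a power of two $K$ with $N^{1/\epsilon}\le K\le2^{2\sqrt N}$. It runs in time $2^{O(N^{1-\xi})}$. With probability at least $9/10$ it outputs a graph with node costs in $\{0,1\}$ and $K^4$ pairs such that:*

1. *If $\Phi$ is satisfiable, some node set of cost $2K$ connects at least $K^2$ pairs.*
2. *If $\mathrm{val}(\Phi)<1-\gamma$, every node set of cost $m\le K^2$ connects at most $2K^\epsilon m$ pairs.*

We first prove a lemma about colored graphs, and then give the construction and its analysis.

### 3.1 A linkage lemma for colored graphs

Let $F$ be a simple graph with a node coloring $\chi$. Call $F$ *rainbow* if the neighbors of each node have pairwise distinct colors. A color may occur many times in $F$.

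Nodes $u,w$ are *$(f,L)$-linked* if, for every set $Z$ of at most $f$ colors, some walk from $u$ to $w$ with at most $L$ edges has no interior node with color in $Z$.

**Lemma 3.2** *For every $a\ge1$ there are integers $L$ and $d_0$ with the following property. Let $d\ge d_0$, and let $F$ be a nonempty rainbow graph with minimum degree at least $d$ and at most $d^a$ nodes. Then $F$ has a set $U$ of at least $d/2$ nodes of distinct colors, any two of which are $(\sqrt d,L)$-linked.*

**Proof.** Put $J=\lceil64a\rceil$, $L=2^{J+1}$ and $\log d_0=2^{J+5}$. Let $X_0,X_1,\dots$ be the simple random walk on $F$, with $X_0$ chosen proportionally to degree. This walk is stationary and reversible.

Let $H_j=H(X_j\mid X_0)$, so that $0\le H_j\le a\log d$. The $J$ differences $H_{2q}-H_q$, for $q=1,2,4,\dots,2^{J-1}$, sum to at most $a\log d$. Fix one of these values of $q$ with

$$H_{2q}-H_q\le\tfrac1{64}\log d. \tag{1}$$

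Call two nodes *close* if they are $(\sqrt d,2q)$-linked. If $u,w$ are not close, fix a set $Z(u,w)=Z(w,u)$ of at most $\sqrt d$ colors that witnesses this. If they are close, let $Z(u,w)=\emptyset$.

Let $E_j$ be the event that $\chi(X_j)\in Z(X_0,X_{2q})$. If $X_0$ and $X_{2q}$ are not close, then $E_j$ occurs for some $1\le j\le2q-1$. By reversibility, $\Pr[E_j]=\Pr[E_{2q-j}]$.

Fix $1\le j\le q$, and let $P$ be the law of $(X_0,X_{j-1},X_j,X_{2q})$. Let $Q$ be the law obtained by replacing the third coordinate with a fresh uniformly random neighbor of $X_{j-1}$. Since $F$ is rainbow, $Q(E_j)\le\sqrt d/d=d^{-1/2}$. By the Markov property and stationarity,

$$D(P\,\|\,Q)=I(X_j;X_{2q}\mid X_0,X_{j-1})=H_{2q-j+1}-H_{2q-j}.$$

Apply the data processing inequality to the indicator of $E_j$. As a bit has entropy at most 1, this gives

$$D(P\,\|\,Q)\ge P(E_j)\cdot\tfrac12\log d-1 .$$

Summing over $j$ and using (1), we obtain

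$$\Pr[X_0,X_{2q}\text{ are not close}]\le2\sum_{j=1}^q\Pr[E_j]\le\frac{4(H_{2q}-H_q+q)}{\log d}\le\frac1{16}+\frac1{16}=\frac18 .$$

Choose a node $y$ such that the same bound holds conditioned on $X_q=y$. Under this conditioning, $X_0$ and $X_{2q}$ are independent. Both have the law $\mu$ of a $q$-step walk from $y$. By considering the last step of that walk, we see that each color has $\mu$-measure at most $1/d$.

Let $U_0$ be the set of nodes $u$ such that the nodes not close to $u$ have $\mu$-measure at most $1/4$. Markov's inequality gives $\mu(U_0)\ge1/2$. Hence $U_0$ contains at least $d/2$ colors. Form $U$ by taking one node of each of these colors from $U_0$.

Let $u,u'\in U$, and let $Z$ be a set of at most $\sqrt d$ colors. The nodes close to both $u$ and $u'$ have measure at least $1/2$. The nodes with color in $Z$ have measure at most $d^{-1/2}<1/2$. So some node $w$ with $\chi(w)\notin Z$ is close to both. Concatenate walks from $u$ to $w$ and from $w$ to $u'$ whose interiors avoid $Z$. The resulting walk has at most $4q\le L$ edges, and its interior avoids $Z$. □

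### 3.2 The construction

Take $L$ from Lemma 3.2 with $a=2/\epsilon$, and let $\xi=1/(2L+6)$. Let $\alpha$ be the integer power of two in $[N^{-\xi},2N^{-\xi})$. Set

$$d=\lceil K^\epsilon\rceil,\qquad b_0=\Bigl\lceil\frac4{\gamma\alpha}\Bigr\rceil,\qquad\eta=\frac\gamma{2b_0^2},\qquad b=\Bigl\lceil\frac2{\eta\alpha^L}\Bigr\rceil .$$

Then $d\ge N$ and $b_0\le b=O(\alpha^{-L-2})=O(N^{1/2-\xi})$. For large $N$ we therefore have

$$d\ge d_0,\qquad b_0\le d/2,\qquad bL\le\sqrt d. \tag{2}$$

**Clause sets.** There are $K$ *left* colors and $K$ *right* colors. For each color $i$, form a set $C_i$ by including each clause independently with probability $\alpha$. For a set $I$ of colors let $C(I)=\bigcap_{i\in I}C_i$, where $C(\emptyset)$ is the set of all clauses. The following claim is proved in Appendix A.

**Claim 3.3** *With probability $1-o(1)$ all of the following hold.*

- (P1) *Every $C_i$ has at most $2\alpha N$ clauses.*
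- (P2) *For any $b_0$ distinct colors, at most $\gamma N/2$ clauses lie in none of their sets.*
- (P3) *For any pairwise disjoint sets $I_1,\dots,I_b$, each of at most $L$ colors, at most $\eta N$ clauses lie outside $C(I_1)\cup\dots\cup C(I_b)$.*

The algorithm aborts if (P1) fails. It does not need to test the other two properties.

**Labels and hash functions.** Let $S_i$ be the set of variables occurring in $C_i$. A *label* of color $i$ is an assignment to $S_i$ that satisfies all clauses of $C_i$. Labels of different colors are regarded as distinct. By (P1) there are at most $2K\cdot2^{6\alpha N}$ labels, which is at most $2^{N/2}$ for large $N$.

For a left color $i$ and a right color $j$, let $S_{ij}=S_i\cap S_j$. Choose independent uniformly random functions

$$\varphi_{ij}:\{0,1\}^{S_{ij}}\to\{1,\dots,K^2\}.$$

**The graph.** Each label is a node of cost 1. A hub of cost 0 is adjacent to all labels. For each left color $i$, right color $j$ and $z\in\{1,\dots,K^2\}$ there is a pair of terminals $s_{ijz},t_{ijz}$, both of cost 0. The remaining edges are as follows.

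- A label $u$ of left color $i$ is adjacent to $s_{ijz}$ whenever $z=\varphi_{ij}(u|_{S_{ij}})$.
- A label $w$ of right color $j$ is adjacent to $t_{ijz}$ whenever $z=\varphi_{ij}(w|_{S_{ij}})$.

There are $K^4$ pairs. The construction takes time polynomial in $N$, $K$ and $2^{6\alpha N}$, which is $2^{O(N^{1-\xi})}$.

We may assume that a solution contains the hub and all terminals. A solution is then a set $W$ of labels, and its cost is $|W|$. It connects a pair exactly when both terminals of the pair have a neighbor in $W$.

### 3.3 Analysis of the construction

Fix a set $W$ of labels. Consider the triples $(i,j,\tau)$ in which $i$ is a left color, $j$ is a right color, and $\tau$ is the restriction to $S_{ij}$ of a label in $W$ of color $j$.

- The triple is a *match* if some label in $W$ of color $i$ also restricts to $\tau$.
- The triple is a *collision* if it is not a match, but some label $u\in W$ of color $i$ has $\varphi_{ij}(u|_{S_{ij}})=\varphi_{ij}(\tau)$.

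If $W$ connects $s_{ijz}t_{ijz}$, then there is a match or a collision $(i,j,\tau)$ with $\varphi_{ij}(\tau)=z$. The triple determines the pair. So the number of connected pairs is at most the number of matches plus the number of collisions.

**Lemma 3.4** *Suppose that (P2) and (P3) hold and that $\mathrm{val}(\Phi)<1-\gamma$. Then every set $W$ of $m\le K^2$ labels has at most $K^\epsilon m$ matches.*

**Proof.** Build a graph on $W$ by choosing, for each match $(i,j,\tau)$, one label of color $i$ and one of color $j$ that restrict to $\tau$, and joining them. An edge's match is determined by either of its ends together with the color of the other end. Hence the graph is simple and rainbow. Adjacent labels agree on all variables that both assign.

Suppose that there are more than $K^\epsilon m\ge(d-1)m$ edges. Repeatedly deleting nodes of degree at most $d-1$ leaves a nonempty rainbow graph $F$ of minimum degree at least $d$. It has at most $K^2\le d^{2/\epsilon}$ nodes. By Lemma 3.2 and (2), there is a set $U$ of exactly $b_0$ labels of distinct colors that are pairwise $(\sqrt d,L)$-linked.

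Say that two labels *conflict* on a variable if both assign it and the values differ. We claim that for any $u,u'\in U$, at most $\eta N$ clauses contain a variable on which they conflict.

Choose $b$ walks from $u$ to $u'$ in turn, each with at most $L$ edges. Require the interior of each walk to avoid all colors seen in the interiors of the earlier walks. This is possible because $bL\le\sqrt d$. The sets $I_1,\dots,I_b$ of interior colors are then pairwise disjoint, and each has size at most $L$.

Consider a clause in some $C(I_j)$, and a variable $x$ of this clause that both $u$ and $u'$ assign. Every label on the $j$th walk assigns $x$, and consecutive labels agree on it. Hence $u(x)=u'(x)$. The claim now follows from (P3).

Define an assignment $\sigma$ by giving each variable its value in some label of $U$ that assigns it, and an arbitrary value if there is no such label. Suppose that a clause lies in $C_i$, where $i$ is the color of some $u\in U$, and that no two labels of $U$ conflict on any of its variables. Then $\sigma$ agrees with $u$ on the clause, and so satisfies it. By (P2) and the claim, $\sigma$ violates at most

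$$\gamma N/2+b_0^2\,\eta N=\gamma N$$

clauses. This contradicts $\mathrm{val}(\Phi)<1-\gamma$. □

**Lemma 3.5** *Fix clause sets satisfying (P1). With probability $1-o(1)$ over the hash functions, every set $W$ of $m\le K^2$ labels has at most $Nm$ collisions.*

**Proof.** Fix $W$ with $m\ge1$, and let $m_i$ be its number of labels of color $i$. For every left color $i$ and right color $j$, reveal $\varphi_{ij}$ on the restrictions of the labels in $W$ of color $i$.

For the triples $(i,j,\tau)$ that are not matches, the values $\varphi_{ij}(\tau)$ are still independent and uniform. Each such triple is a collision with probability at most $m_i/K^2$, and there are at most $m_j$ of them for given $i$ and $j$. These probabilities sum to at most $m^2/K^2\le m$. The probability of $Nm$ or more collisions is thus at most

$$\frac{m^{Nm}}{(Nm)!}\le\Bigl(\frac eN\Bigr)^{Nm}\le2^{-Nm}.$$

There are at most $2^{Nm/2}$ sets of $m$ labels, and $\sum_{m\ge1}2^{-Nm/2}=o(1)$. □

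**Proof of Lemma 3.1.** Suppose that $\sigma$ satisfies $\Phi$. Take the $2K$ labels $\sigma|_{S_i}$. For every left color $i$ and right color $j$, they connect the pair with $z=\varphi_{ij}(\sigma|_{S_{ij}})$. This gives $K^2$ pairs.

Suppose instead that $\mathrm{val}(\Phi)<1-\gamma$. By Claim 3.3 and Lemmas 3.4 and 3.5, with probability $1-o(1)$ every set of $m\le K^2$ labels connects at most $K^\epsilon m+Nm\le2K^\epsilon m$ pairs. □

### 3.4 Proofs of the hardness theorems

We pad the instances with two kinds of pairs, each built on new nodes. A *free* pair consists of two adjacent terminals of cost 0. An *expensive* pair consists of two terminals of cost 0 joined by a path with $K^2$ interior nodes of cost 1. One terminal of each new pair is joined to the hub, which creates no new route for any pair. All lengths are 0 and all demands are 1.

**Proof of Theorem 1.3.** Suppose that an algorithm with the stated ratio exists. By repetition we may assume that it succeeds with probability at least $9/10$. Given a 3SAT instance with $N_0$ clauses, apply Theorem 2.1 to obtain $\Phi$ with $N$ clauses. We may assume that $N$ is large.

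Set $h=2^{\lceil\sqrt N\rceil}$, $k=k(h)$ and $\rho=\rho(h,k)$. Let $K$ be the power of two in $(\rho/2,\rho]$. Since $\rho\ge N^{5/(2\epsilon)}$, we have $N^{2/\epsilon}\le K\le2^{2\sqrt N}$. So we can apply Lemma 3.1 with $\epsilon/2$ in place of $\epsilon$.

Add $k-K^2$ free pairs and $h-k+K^2-K^4$ expensive pairs. Both numbers are non-negative, because $K^2\le k$ and $K^4\le h-k+1$. The instance now has exactly $h$ pairs. Its number of nodes is $2^{O(N^{1-\xi})}\le2^N\le h^{\log h}$.

Assume that the reduction and the approximation algorithm both succeed. If $\Phi$ is satisfiable, then $\mathrm{OPT}\le2K$, so the algorithm returns a solution of value at most

$$2K\rho^{1-\epsilon}\le4K^{2-\epsilon}.$$

Now let $\mathrm{val}(\Phi)<1-\gamma$. A feasible solution of value below $K^2$ connects no expensive pair, so it connects at least $K^2$ of the original pairs. By Lemma 3.1, every feasible solution therefore has value at least $\frac12K^{2-\epsilon/2}$. For large $N$ this exceeds $4K^{2-\epsilon}$.

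We have decided the 3SAT instance with probability at least $4/5$, in time $2^{O(N^{1-\xi})}\le 2^{O(N_0^{1-\xi/2})}$. This contradicts Hypothesis H. □

**Proof of Theorem 1.1.** We may assume that $\epsilon<1/4$. Apply Theorem 1.3 with $k(h)=\lceil\sqrt h\rceil$. For large $h$ we have $\rho\ge h^{1/4}/2$, and hence $\rho^{1-\epsilon}\ge h^{1/4-\epsilon}$. □

**Proof of the lower bound in Theorem 1.4.** Choose $\Phi$, $h$ and $k$ as in the proof of Theorem 1.3, and let $K$ be the power of two in $(\rho'/4,\rho'/2]$. Lemma 3.1 again applies with $\epsilon/2$.

Replace each pair by $w=\lceil k/K^2\rceil\le2k/K^2$ copies, whose ends are new leaves of cost 0 attached to the original terminals. This gives $wK^4\le2kK^2\le h$ pairs. Add expensive pairs until there are exactly $h$.

If $\Phi$ is satisfiable, cost $2K$ suffices to connect $wK^2\ge k$ pairs. The assumed algorithm then routes at least $k/2$ pairs at value at most $2K(4K)^{1-\epsilon}\le8K^{2-\epsilon}$.

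If $\mathrm{val}(\Phi)<1-\gamma$, a solution that routes at least $k/2$ pairs connects an expensive pair or at least $k/(2w)\ge K^2/4$ of the original pairs. Its value is at least $\frac18K^{2-\epsilon/2}$. For large $N$ the two cases are separated, and Hypothesis H is contradicted as before. □

## 4 A Matching Approximation Algorithm

We now prove Theorem 1.2 and the first part of Theorem 1.4. By attaching leaves of zero cost and length, we assume that each terminal $x$ belongs to one pair. We write $\delta(x)$ for the demand of that pair.

Compute the optimum value of routing each pair alone, and let $v$ be the $k$th smallest of these values. Then $v\le\mathrm{OPT}\le kv$. If $v=0$ we are done. Otherwise, by trying $O(\log h)$ candidates and returning the best solution found, we may assume that we know a number $B$ with

$$\lambda\,\mathrm{OPT}\le B\le2\lambda\,\mathrm{OPT}.$$

Delete all nodes of cost more than $B$, since the optimum does not use them. Put $\beta=8\lambda^2B$, so that $\beta=O(\log^3h)\cdot\mathrm{OPT}$.

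The algorithm proceeds in iterations. Consider one in which $h'$ pairs remain and $p\ge1$ more must be routed. We prove the following two lemmas.

**Lemma 4.1** *In polynomial time one can route between $1$ and $p$ of the remaining pairs at density $O(\sqrt{h'/p})\cdot\beta/p$.*

**Lemma 4.2** *In polynomial time one can route between $1$ and $p$ of the remaining pairs at density $O(\sqrt p)\cdot\beta/p$.*

Both proofs compare against the same tree. At least $p$ of the pairs routed by the optimum remain. By Theorem 2.2(1), there is a junction tree on at most $p$ remaining pairs with density at most $B/p$. At least half of its pairs have delay at most $2B/p$. Keeping only these gives a junction tree $(T^*,r^*,A^*)$ with $|A^*|\le p$ and

$$c(T^*)\le\min\Bigl\{B,\frac{2B|A^*|}p\Bigr\},\qquad\delta(i)\bigl(\ell_{T^*}(s_i,r^*)+\ell_{T^*}(t_i,r^*)\bigr)\le\frac{2B}p\quad(i\in A^*). \tag{3}$$

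### 4.1 Cutting a tree into groups

We begin with a standard decomposition. The *top* of a subtree of a rooted tree is its node closest to the root.

**Claim 4.3** *For $\theta>0$, the nodes of a rooted tree $T$ can be covered in polynomial time by at most $1+c(T)/\theta$ subtrees, each of cost less than $2\theta$ when its top is not counted.*

**Proof.** If the proper descendants of the root cost less than $\theta$ in total, output the tree. Otherwise let $u$ be a deepest node whose proper descendants cost at least $\theta$.

If the full subtree of some child of $u$ costs at least $\theta$, output that subtree and delete it. Without its top, it costs less than $\theta$. If there is no such child, collect full subtrees of children of $u$ until their total cost lies in $[\theta,2\theta)$. Output them together with $u$, and delete them but keep $u$.

Each step deletes cost at least $\theta$, and we repeat on the remaining tree. □

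A terminal $x$ is *near* a node $r$ if some path $P_x$ from $x$ to $r$ satisfies

$$c(P_x)+p\,\delta(x)\,\ell(P_x)\le3B.$$

This can be tested by a shortest path computation.

**Claim 4.4** *Let $T$ be a tree rooted at $r$, and let $X$ be a set of terminals in $T$ that are near $r$. In polynomial time one can partition $X$ into at most $1+c(T)/B$ groups, and find for each group a node set of cost at most $6B$ in which every member $x$ reaches $r$ with delay at most $2\delta(x)\ell_T(x,r)+3B/p$.*

**Proof.** Apply Claim 4.3 with $\theta=B$, and assign each terminal of $X$ to one subtree containing it. Each subtree costs at most $3B$, including its top.

In each nonempty group choose the terminal $y$ that minimizes $\ell_T(y,r)+\ell(P_y)$, and add $P_y$ to the subtree. The total cost is at most $6B$. A member $x$ can reach $r$ through $y$ along a walk of length at most

$$\ell_T(x,r)+\ell_T(y,r)+\ell(P_y)\le2\ell_T(x,r)+\ell(P_x).$$

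Since $\delta(x)\ell(P_x)\le3B/p$, the delay bound follows. □

### 4.2 Finding partial solutions of low density

**Proof of Lemma 4.1.** For each root $r$, apply Theorem 2.2(2) to the remaining pairs with both ends near $r$. Let $(T,r,A)$ be the best junction tree found. By (3), both ends of every pair in $A^*$ are near $r^*$, and $(T^*,r^*,A^*)$ has density at most $4B/p$. So $(T,r,A)$ has density at most $\beta/p$.

If $|A|\le2p$, keep $\min\{|A|,p\}$ of its pairs. This at most doubles the density, which suffices because $h'\ge p$.

Suppose that $|A|>2p$. Let $A'$ be the set of pairs in $A$ with delay at most $2\beta/p$. Then $|A'|\ge|A|/2>p$. Claim 4.4 partitions their ends into $M$ groups, where

$$M\le1+\frac{\beta|A|}{pB}\le\frac{3\beta|A'|}{pB}.$$

Set $\nu=\min\{M,\lceil M\sqrt{p/|A'|}\rceil+1\}$. We discard groups one at a time until $\nu$ are left. A pair of $A'$ *survives* as long as the groups of both its ends are kept, and we always discard a group that meets the fewest surviving pairs.

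When $j$ groups are present, this step loses at most a fraction $2/j$ of the surviving pairs. If $\nu=M$, all of $A'$ survives. Otherwise $\nu\ge2$, and the number of survivors is at least

$$|A'|\prod_{j=\nu+1}^M\Bigl(1-\frac2j\Bigr)=|A'|\,\frac{\nu(\nu-1)}{M(M-1)}\ge|A'|\Bigl(\frac{\nu-1}M\Bigr)^2\ge p.$$

Buy the node sets of the kept groups, and route exactly $p$ survivors through $r$. Since $|A'|\le h'$, the cost is at most

$$6B\nu\le12B+18\beta\sqrt{|A'|/p}=O\bigl(\beta\sqrt{h'/p}\bigr).$$

Each routed pair has delay at most $(4\beta+6B)/p$. The density bound follows. □

The second procedure pays for each source separately, as in the junction star-trees of [10]. Only the sinks then have to be grouped.

**Proof of Lemma 4.2.** Call a remaining pair $i$ *eligible* for $r$ if $t_i$ is near $r$ and some path $Q_i$ from $s_i$ to $r$ satisfies

$$\sqrt p\,\bigl(c(Q_i)-c(r)\bigr)+p\,\delta(i)\,\ell(Q_i)\le4B. \tag{4}$$

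For each $r$, apply Theorem 2.2(3) to the sinks of the pairs eligible for $r$. Keep the best result.

We first show that its density is at most $\beta/\sqrt p$. Apply Claim 4.3 to $T^*$, rooted at $r^*$, with $\theta=B/\sqrt p$. By (3) there are at most $1+2|A^*|/\sqrt p\le3\sqrt p$ subtrees. One of them, with top $r'$, contains the sources of a set $A_0\subseteq A^*$ with $|A_0|\ge|A^*|/(3\sqrt p)$.

For $i\in A_0$, the node $r'$ lies on the tree path from $s_i$ to $r^*$. Hence both $\ell_{T^*}(s_i,r')$ and $\ell_{T^*}(t_i,r')$ are at most $\ell_{T^*}(s_i,r^*)+\ell_{T^*}(t_i,r^*)$. By (3), each of the two tree paths to $r'$ has delay at most $2B/p$. The path from $s_i$ costs less than $2B/\sqrt p$ without $r'$, and the path from $t_i$ costs at most $B$. Thus $i$ is eligible for $r'$.

The tree $T^*$, with root $r'$ and the sinks of $A_0$, has density at most

$$\frac{2B|A^*|/p}{|A_0|}+\frac{2B}p\le\frac{8B}{\sqrt p}.$$

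So we find a tree $T$, with a root $r$ and a set $X$ of sinks, of density at most $\beta/\sqrt p$.

If $|X|\le2p$, keep $\min\{|X|,p\}$ of the sinks, which at most doubles the density. Otherwise let $X'$ be the set of sinks in $X$ with delay at most $2\beta/\sqrt p$, so that $|X'|\ge|X|/2>p$. Claim 4.4 partitions $X'$ into

$$M\le1+\frac{\beta|X|}{B\sqrt p}\le\frac{3\beta|X'|}{B\sqrt p}$$

groups. The $\lceil Mp/|X'|\rceil$ largest groups contain at least $p$ sinks, and their node sets cost at most $6B+18\beta\sqrt p$ in total. Keep exactly $p$ of these sinks. Each has delay at most $4\beta/\sqrt p+3B/p$.

In both cases we have connected between 1 and $p$ sinks to $r$ at density $O(\beta/\sqrt p)$. Finally, add the path $Q_i$ for each kept sink $t_i$. Since $r$ is already paid for, (4) shows that this adds at most $4B/\sqrt p$ to the value for each pair. □

### 4.3 Proofs of the approximation guarantees

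**Proof of Theorem 1.2.** In each iteration, take the solution of smaller density from Lemmas 4.1 and 4.2 and remove its pairs. Throughout the algorithm $h'-p=h-k$.

Put $z=h-k+1$. If $p\le\sqrt z$, then $\sqrt p\le z^{1/4}$. If $p>\sqrt z$, then $h'/p\le1+\sqrt z\le2\sqrt z$. Since also $p\le k$, we always have

$$\min\{\sqrt p,\sqrt{h'/p}\}\le\sqrt2\,\rho(h,k).$$

An iteration that routes $p'\le p$ pairs therefore contributes value $O(\rho\beta)\cdot p'/p$. The fractions $p'/p$ sum to at most $1+\ln k$ over all iterations. As $\beta=O(\log^3h)\cdot\mathrm{OPT}$, the total is $O(\rho\log^4h)\cdot\mathrm{OPT}$. □

**Proof of the upper bound in Theorem 1.4.** Run the same algorithm, but stop once $p\le k/2$. In every executed iteration $k/2<p\le k$, so $\min\{\sqrt p,\sqrt{h'/p}\}\le\sqrt2\,\rho'(h,k)$. The fractions $p'/p$ now sum to at most 2. The total value is $O(\rho'\beta)=O(\rho'\log^3h)\cdot\mathrm{OPT}$. □

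## 5 Discussion and Future Work

Under Hypothesis H, our results determine the exponents in $h$, $k$ and $h-k$ of the best ratio for $k$-NMC. Lengths and unequal demands do not affect these exponents, since the lower bound uses neither.

The lower bound does use node costs: one purchased node reaches $K$ terminals. It does not establish the exponent $1/4$ for the edge-weighted problem $k$-MC, for which Theorem 1.2 gives only an upper bound. Also, the hard graphs have quasi-polynomially many nodes in terms of $h$, so we obtain no lower bound of the form $n^{\Omega(1)}$.

Two questions concern the assumption. Can the random choices, in particular the hash functions, be made explicit, so that the deterministic form of Hypothesis H suffices? Does P ≠ NP alone imply hardness $h^{\Omega(1)}$?

## A Proof of Claim 3.3

By the Chernoff bound, a given $C_i$ has more than $2\alpha N$ clauses with probability at most $e^{-\alpha N/3}$. There are $2K\le2^{2\sqrt N+1}$ colors, and $\alpha N\ge N^{1-\xi}$ with $\xi<1/2$. So (P1) fails with probability $o(1)$.

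For the other two properties we use the following estimate. Let $\zeta>0$, and suppose that each of the $N$ clauses is *missed* independently with probability at most $e^{-2/\zeta}$. By a union bound over sets of clauses, the probability that more than $\zeta N$ are missed is at most

$$2^N\bigl(e^{-2/\zeta}\bigr)^{\zeta N}\le e^{-N}. \tag{5}$$

For (P2), fix $b_0$ distinct colors. A clause lies in none of their sets with probability $(1-\alpha)^{b_0}\le e^{-4/\gamma}$. So (5) applies with $\zeta=\gamma/2$.

For (P3), fix $I_1,\dots,I_b$. A clause lies in $C(I_j)$ with probability at least $\alpha^L$. These $b$ events are independent, because the sets $I_j$ are disjoint. The clause is therefore missed with probability at most $e^{-b\alpha^L}\le e^{-2/\eta}$. So (5) applies with $\zeta=\eta$.

The total number of choices in (P2) and (P3) is at most

$$(2K)^{b_0}+(2K+1)^{bL}=2^{O(b\sqrt N)}=2^{O(N^{1-\xi})}.$$

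Multiplying this by $e^{-N}$ gives $o(1)$. □
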